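# How Many Unions of Affine Subspaces Fit the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic subspace clustering recovers a union of $n$ affine subspaces from points that lie in general position in it. We ask how ambiguous the problem becomes when the data are $k$ points short of general position. For subspaces of equal dimension, each spanned by the data points that belong to it alone, we prove that at most $(k+1)^{O(\sqrt k)}$ unions fit the data. The bound does not depend on the number of subspaces, on their dimension or on the ambient dimension, and it requires no transversality or genericity. It is optimal up to the constant in the exponent. We deduce it from a bound of the same order on the number of rigid products of linear forms in a linear system of dimension $k$ and arbitrary degree.

## 1 Introduction

In subspace clustering one is given points from an unknown union of linear or affine subspaces, and one must find the subspaces. Algebraic subspace clustering (ASC) [2] treats a union of $n$ subspaces by fitting polynomials of degree $n$ to the data and differentiating them. Tsakiris and Vidal [1] proved that ASC is correct for affine subspaces, under a transversality hypothesis and for data in *general position*. Guarantees for sparse methods in the affine case are given in [3].

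**General position and uniqueness.** Data are in general position if they satisfy the same equations of degree at most $n$ as the union itself. The hypothesis is motivated in [1] by the need for the data to determine the union. It is demanding, since $n$ hyperplanes of $\mathbb R^D$ require at least $\binom{n+D}{D}-1$ points. It also says nothing about data that miss it by a few points. Such data can fit several unions, and one might expect their number to grow with $n$ and $D$.

**Products of linear forms in a linear system.** For hyperplanes, data that are $k$ points short define a linear system of projective dimension $k$, and the unions that fit them are products of linear forms in that system. Products of $n$ linear forms are cut out by Brill's equations, of degree $n+1$ [4, Ch. 4]. Bézout's theorem therefore bounds the number of isolated products by $(n+1)^k$.

For $k=1$ much more is known. Pereira and Yuzvinsky [5] proved that a pencil of degree at least two with irreducible generic member contains at most five products of linear forms, and Yuzvinsky [6] lowered this to four. Later work allows components of bounded degree, again in pencils; see [7] and its references. We know of no earlier bound independent of the degree and the number of variables for $k\ge2$.

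**Paper contributions.** We prove such a bound for every $k$ and determine its order of growth. For subspaces of a common dimension, we show that

1. data that are $k$ points short of general position have at most $(k+1)^{C\sqrt k}$ models, where $C$ is an absolute constant, and
2. the exponent $\sqrt k$ cannot be improved, even for lines in the plane.

Three ideas in the proof come from earlier work. Counting special hyperplanes by a bound linear in the degree is the strategy of [5] for pencils. Passing to a family that is well spread is familiar from work on sunflowers [8]. Rescaling subspaces until they are nearly orthogonal, in order to rule out many local dependencies, is the method of Dvir and Hu [9], which builds on Barthe [10].

## 2 Background Review

Section 2.1 recalls general position and measures its failure. Section 2.2 states the results that we quote.

### 2.1 Points in General Position

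For $Y\subset\mathbb R^D$, let $I_{Y,\le n}$ be the space of polynomials of degree at most $n$ that vanish on $Y$. Let $X$ be a finite subset of a union $\Psi$ of $n$ affine subspaces.

**Definition 1.** The *deficiency* of $X$ in $\Psi$ is $\dim I_{X,\le n}-\dim I_{\Psi,\le n}$.

Deficiency zero is general position in the sense of [1]. Adding a point of $\Psi$ lowers the deficiency by at most one, and a suitable point lowers it whenever it is positive. So the deficiency is the number of points that must be added to reach general position.

### 2.2 Quoted Results

An *axis* is a projective subspace of codimension two. All implied constants in the paper are absolute, and logarithms are natural unless a base is shown.

**(F1) Multihomogeneous Bézout theorem** [11]. Consider finitely many equations in $([\varphi],t,u)\in\mathbb P^\rho\times\mathbb C\times\mathbb C^s$ that are linear in $\varphi$, of degree at most $\nu$ in $t$, and of degree at most $K$ in $u$. Call a solution *nondegenerate* if the Jacobian is injective there. There are at most $\frac{(\rho+s+1)!}{\rho!\,s!}\nu K^s$ nondegenerate solutions. (Generic linear combinations reduce this to a square system.)

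**(F2) Generic initial monomials** [12, §15.9]. In generic coordinates, the lexicographic leading monomials of a real space of forms of one degree form a *strongly stable* set. This means that the set is closed under replacing a factor $x_i$ by $x_j$ with $j<i$.

**(F3) Loomis–Whitney–Shearer inequality** [13]. If $\Sigma\subset\mathbb N^D$ is finite and $\pi_i$ forgets coordinate $i$, then $|\Sigma|^{j-1}\le\prod_{i=1}^j|\pi_i\Sigma|$ for $2\le j\le D$.

**(F4) Weak Dirac theorem** [14]. A non-collinear set of $N$ points in real projective space has a point that is joined to the others by at least $N/37$ distinct lines.

**(F5) Szemerédi–Trotter theorem** [15]. Given $N$ real hyperplanes and $m\ge2$, the number of axes contained in at least $m$ of them is $O(N^2/m^3+N/m)$.

The last two statements reduce to their usual planar forms by a generic projection and a generic plane section, respectively.

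## 3 Problem Statement and Contributions

We define the objects to be counted in Section 3.1, give their algebraic counterpart in Section 3.2, and state the results in Section 3.3.

### 3.1 Models of a Data Set

Infinitely many unions may contain $X$, for instance when one subspace carries too few points and is free to move. We count the unions in which each subspace is determined by its own cluster.

**Definition 2.** Let $\Psi=A_1\cup\dots\cup A_n$ be a union of distinct $d$-dimensional affine subspaces of $\mathbb R^D$, $d<D$, that contains $X$. A point of $X$ is *private* to $A_i$ if it lies in $A_i$ and in no other $A_j$. We call $\Psi$ an *$(n,d)$-model* of $X$ if every $A_i$ is the affine hull of its private points.

**Example 3.** Four points in the plane, no three collinear, have three $(2,1)$-models, and their deficiency in each is one. This is the affine version of the example of four points on two planes in [1, §2.5].

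**Question 4.** If $X$ has deficiency $k$ in one $(n,d)$-model, how many $(n,d)$-models can it have? Is there a bound in terms of $k$ alone?

The answer depends on the ground field.

**Example 5.** Let $X$ be the whole plane over the finite field $\mathbb F_p$, and let $n=p$. Then $I_{X,\le p}$ is spanned by $x^p-x$ and $y^p-y$, so the deficiency is one. Yet each of the $p+1$ classes of parallel lines is a model.

### 3.2 Rigid Products

Let $V$ be a space of real forms of degree $n$ on $\mathbb P^D$. For a hyperplane $H$ with equation $\ell_H$, let $V_H$ be the subspace of forms that vanish on $H$. The *rank* of $H$ is
$$\rho_H=\dim V-\dim V_H=\dim V|_H .$$

**Definition 6.** The hyperplane $H$ is *rigid at* $f=\ell_Hg\in V_H$ if, for all $v\in V$ and all linear forms $\lambda$,
$$(v+\lambda g)|_H=0\quad\Longrightarrow\quad\lambda|_H=0 .$$
It is *rigid* if it is rigid at some $f$. A *rigid product* is an element $F\in V$, taken up to scale, that is a product of the equations of $n$ distinct hyperplanes, each rigid at $F$.

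Rigidity says that the factor $\ell_H$ cannot move to first order while $f$ moves in $V$. It implies $g|_H\neq0$, and it is a Zariski open condition on $f\in V_H$. A rigid product remains rigid in every subspace of $V$ that contains it. It also remains rigid when a common linear factor of $V$ is divided out.

### 3.3 Contributions

Our main algebraic result is the following.

**Theorem 7.** There is an absolute constant $C$ such that every $(k+1)$-dimensional space of real forms, of any degree and in any number of variables, contains at most $(k+1)^{C\sqrt k}$ rigid products.

It leads to the answer to Question 4.

**Theorem 8.**

1. If $X\subset\mathbb R^D$ has deficiency at most $k$ in some $(n,d)$-model, then $X$ has at most $(k+1)^{C\sqrt k}$ $(n,d)$-models.
2. For every $k\ge1$ and every $n\ge\sqrt{2k}$, there is a set $X\subset\mathbb R^2$ of deficiency at most $k$ whose number of $(n,1)$-models is at least
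$$\big(2\lfloor\sqrt{2k}\rfloor-1\big)!!=k^{(1/\sqrt2+o(1))\sqrt k}.$$

Section 4 develops the tools, and Section 5 proves the two theorems.

## 4 Algebraic Geometry of Rigid Hyperplanes

Section 4.1 describes a space of functions near a generic point. Section 4.2 uses this description to count rigid hyperplanes. Section 4.3 studies the dependencies among the conditions that different hyperplanes impose. Throughout, $K=\dim V$.

### 4.1 Regular Points

Let $E$ be a space of rational functions on $\mathbb R^m$ of finite dimension $r$. A point at which they are all defined is *regular* for $E$ if, for every $j$, the map taking a function to its $j$-jet has its largest possible rank at that point.

Choose affine coordinates centered at a regular point. The *initial form* of a nonzero $h\in E$ is the lowest nonzero homogeneous part of its Taylor series. Let $\Sigma(E)$ be the set of lexicographic leading monomials of these initial forms. It has $r$ elements, and an element of $E$ whose Taylor coefficients vanish on $\Sigma(E)$ is zero.

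The next lemma is standard in the theory of generalized Wronskians.

**Lemma 9.** The set $\Sigma(E)$ is closed under taking divisors. A point is regular as soon as the jet maps of orders $j<r$ have their largest possible rank there.

*Proof.* Let $h\in E$ have initial form $h_j$ of degree $j\ge1$. The kernels of the $(j-1)$-jet maps form a vector bundle near the origin. So there is a smooth family $h^t\in E$ with $h^0=h$ and $\partial^\beta h^t(te_i)=0$ for $|\beta|<j$. Differentiating at $t=0$ gives an element $\dot h\in E$ with $\dot h=-\partial_ih_j+O(|x|^j)$. If the leading monomial $x^\beta$ of $h_j$ is divisible by $x_i$, it follows that $x^\beta/x_i\in\Sigma(E)$.

Regular points exist, since only countably many proper subvarieties are excluded. At such a point the monomials of $\Sigma(E)$ have degree less than $r$, so the $(r-1)$-jet map is injective. This gives the second assertion. ∎

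**Lemma 10.** Regard $V$ as a space of polynomials on an affine chart. If a regular point lies on $j\ge2$ hyperplanes of rank at most $\rho$ with independent normals, then $\rho^j\ge K^{j-1}$.

*Proof.* Choose coordinates in which the hyperplanes are $x_1=0,\dots,x_j=0$. For $i\le j$, the multiples of $x_i$ in $V$ contribute at least $K-\rho$ monomials divisible by $x_i$ to $\Sigma(V)$. By Lemma 9, $|\pi_i\Sigma(V)|$ is the number of monomials of $\Sigma(V)$ not divisible by $x_i$, so it is at most $\rho$. Apply (F3). ∎

### 4.2 Counting Rigid Hyperplanes

Write $\operatorname{mult}_qf$ for the order of vanishing of $f$ along an axis $q$, and put
$$\nu_q=n-\min_{0\ne f\in V}\operatorname{mult}_qf .$$
For a generic axis, $\nu_q=n$. The bounds below are linear in $\nu_q$ and do not involve $D$.

**Proposition 11.** There is an absolute constant $c_0\ge1$ with the following property. Let $K,D\ge2$ and let $q$ be an axis. Among the rigid hyperplanes that do not contain $q$, there are

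1. at most $\nu_qK^{c_0}$ of rank at most $K^{3/5}$,
2. at most $\nu_qK^{c_0\log K}$ of rank at most $K/2$,
3. at most $\nu_qK^{c_0\sqrt K}$ in all.

*Proof.* Write $\nu=\nu_q$. If $\nu=0$, every linear factor of a nonzero element of $V$ vanishes on $q$, and there is nothing to count. So let $\nu\ge1$, and let $\mathcal H$ be any finite set of rigid hyperplanes not containing $q$.

Choose homogeneous coordinates with $q=\{z_0=z_1=0\}$ and set $z_0=1$. The elements of $V$ then have degree at most $\nu$ in $z_2,\dots,z_D$. Choose affine coordinates $(x,y)\in\mathbb R^{D-1}\times\mathbb R$ whose $y$-direction is generic among those with $z_1$ constant. The elements of $V$ have degree at most $\nu$ in $y$, and each $H\in\mathcal H$ is a graph $y=t_H+a_H\cdot x$.

*Step 1: isolating equations.* Fix a generic flag $V_1\subset\dots\subset V_K=V$ with $\dim V_i=i$. Let $H\in\mathcal H$ have rank $\rho$, so that $\rho<K$. Then $V_{\rho+1}\cap V_H$ is spanned by an element $f=(y-t_H-a_H\cdot x)g$ at which $H$ is rigid. Using $x$ as coordinates on $H$, put
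$$E_H=g^{-1}V|_H\ \oplus\ \{\text{affine functions of }x\}.$$
The sum is direct by rigidity.

Make one generic affine change of $x$. Then, for all $H\in\mathcal H$, the origin is regular for $E_H$, the function $g|_H$ is nonzero there, and $\Sigma_H=\Sigma(E_H)$ is strongly stable by (F2). The set $\Sigma_H$ consists of $1,x_1,\dots,x_{D-1}$ and $\rho$ further monomials. By Lemma 9, their degrees are at most $\rho+1\le K$.

For any finite set of monomials $\Sigma\supset\Sigma_H$, consider the system
$$[x^\beta]\ \varphi(x,t+a\cdot x)=0\qquad(x^\beta\in\Sigma)\tag{1}$$
in the unknowns $[\varphi]\in\mathbb P(V_{\rho+1})$, $t$ and $a$. Here $[x^\beta]$ denotes a coefficient.

The solution $([f],t_H,a_H)$ is nondegenerate. Indeed, the linearized system says that $\dot\varphi|_H+(\dot t+\dot a\cdot x)\,g|_H$ has zero coefficients on $\Sigma$. Since $\Sigma_H$ is closed under divisors, the coefficients on $\Sigma_H$ remain zero after division by $g|_H$. The quotient lies in $E_H$, so it vanishes. Hence $\dot t=0$, $\dot a=0$, and $\dot\varphi$ is a multiple of $f$.

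*Step 2: hyperplanes in a small linear family.* Suppose that the equations of the members of $\mathcal H'\subset\mathcal H$ lie in a space of linear forms of dimension $s$. Their slopes $a_H$ then lie in an affine space of dimension at most $s$. Restrict $a$ to this space, and let $\Sigma$ consist of all monomials of degree at most $K$. Applying (F1) for each $\rho<K$ gives
$$|\mathcal H'|\le\nu(K+s)^{2s+2}.\tag{2}$$

*Step 3: proof of part 3.* Put $s=\lceil\sqrt{2K}\rceil$. If $D-1\le2s$, use (2). Otherwise we eliminate all but $O(s)$ of the slope variables from (1).

No monomial $x_ix_j$ with $i,j>s$ lies in $\Sigma_H$. If one did, strong stability would put $\binom{s+2}2>K$ quadratic monomials in $\Sigma_H$. So for $i>s$, the set $\Gamma_i=\{\gamma:x_ix^\gamma\in\Sigma_H\}$ involves only $x_1,\dots,x_s$. These sets decrease with $i$, by strong stability, and $\sum_{i>s}(|\Gamma_i|-1)\le\rho<K$. Hence $\Gamma=\Gamma_{2s+1}$ has at most $s+1$ elements. It is closed under divisors, so there are only $(s+1)^{O(s)}$ possibilities for it.

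Fix $\rho$ and $\Gamma$, and write $x'=(x_1,\dots,x_{2s})$ and $a'=(a_1,\dots,a_{2s})$. Let $\Sigma$ consist of the monomials in $x'$ of degree at most $K$, together with the $x_ix^\gamma$ for $i>2s$ and $\gamma\in\Gamma$. Then $\Sigma\supset\Sigma_H$. The equation of (1) belonging to $x_ix^\gamma$ is $A_{i\gamma}+a_iG_\gamma=0$, where
$$A_{i\gamma}=[x^\gamma]\,\varphi_{x_i}(x',0,t+a'\cdot x'),\qquad G_\gamma=[x^\gamma]\,\varphi_y(x',0,t+a'\cdot x').$$

At our solution, $G_0=g|_H(0)\ne0$. Eliminate $a_i=-A_{i0}/G_0$ for $i>2s$, and introduce unknowns $\xi_\gamma=G_\gamma/G_0$ for $\gamma\neq0$. Both operations preserve nondegeneracy. The new system consists of the equations belonging to the monomials in $x'$, together with
$$G_\gamma=\xi_\gamma G_0,\qquad A_{i\gamma}=\xi_\gamma A_{i0}\qquad(i>2s,\ \gamma\in\Gamma\setminus\{0\}).$$
It is linear in $\varphi$, of degree at most $\nu$ in $t$, and of degree at most $K$ in the at most $3s$ unknowns $(a',\xi)$. Our solution still determines $H$. Summing (F1) over $\rho$ and $\Gamma$ gives $|\mathcal H|\le\nu K^{O(\sqrt K)}$.

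*Step 4: proof of parts 1 and 2.* Suppose that all ranks in $\mathcal H$ are at most $\rho$, where $\rho^j<K^{j-1}$ for some $j\ge2$. We show that
$$|\mathcal H|\le\nu(K+j)^{O(j)}.\tag{3}$$
Part 1 is the case $j=3$, and part 2 is the case $j=\lfloor\log_2K\rfloor+1$.

For each order less than $K$, choose a nonzero minor of largest size in the jet matrix of $V$. Let $\Delta$ be the product of these minors. It has degree at most $K^2\nu$ in $z_2,\dots,z_D$, and points with $\Delta\ne0$ are regular by Lemma 9.

Let $\Lambda_0$ be a generic hyperplane through $q$. Then $\Delta|_{\Lambda_0}$ is a nonzero polynomial of degree at most $K^2\nu$, and the members of $\mathcal H$ cut distinct hyperplanes on $\Lambda_0$.

We construct projective subspaces $\Lambda_i=\Lambda_0\cap H_1\cap\dots\cap H_i$ of codimension $i$ in $\Lambda_0$, with $H_1,\dots,H_i\in\mathcal H$, each containing an affine point where $\Delta\ne0$. Given $\Lambda_i$, let $T_i$ be the set of hyperplanes of $\Lambda_i$ cut by members of $\mathcal H$. Discard the one at infinity and those on which $\Delta$ vanishes identically. The remaining set $T_i'$ satisfies $|T_i'|\ge|T_i|-K^2\nu-1$. Regard it as a set of points in the dual space of $\Lambda_i$.

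If $T_i'$ is not collinear, (F4) gives $\Lambda_{i+1}\in T_i'$ with $|T_{i+1}|\ge|T_i'|/37$. If $T_i'$ is collinear, which includes the empty set, we stop. In that case the equations of the hyperplanes that cut $T_i'$ lie in a space of dimension at most $i+3$, so (2) gives $|T_i'|\le\nu(K+i+3)^{2i+8}$.

By Lemma 10, the construction stops at some $i<j$. Since $|T_0|=|\mathcal H|$, we obtain
$$|\mathcal H|\le37^j\big(j(K^2\nu+1)+\nu(K+j+2)^{2j+6}\big),$$
which is (3). ∎

### 4.3 Dependencies among Hyperplane Conditions

The next lemma is a variant of the scaling theorems in [9], [10], [16]. We include a proof of the form we need.

**Lemma 12.** Let $U_1,\dots,U_r$ be subspaces of a finite-dimensional real vector space $E$, with $\sum_i\dim U_i<\theta\dim E$. Then some nonzero quotient of $E$ has an inner product for which the orthogonal projections $\Pi_i$ onto the images of the $U_i$ satisfy $\sum_i\Pi_i\preceq\theta I$.

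*Proof.* Among the subspaces $Z$ that maximize $\sum_i\dim(U_i\cap Z)-\theta\dim Z$, take a maximal one. The hypothesis gives $Z\ne E$. After passing to $E/Z$, we may assume that
$$\sum_i\dim(U_i\cap Y)<\theta\dim Y\quad\text{for every subspace }Y\ne0.\tag{4}$$
Fix a Euclidean structure. For quadratic forms $0\prec A\preceq I$, put
$$G(A)=\sum_i\log\det(A|_{U_i})-\theta\log\det A .$$

We first show that $G$ attains its minimum. Take a minimizing sequence, with eigenvalues $\alpha_1\le\dots\le\alpha_m\le1$ and with orthonormal eigenbases converging to $e_1,\dots,e_m$. Let $Y_j=\operatorname{span}(e_1,\dots,e_j)$ and $J_i=\{j:U_i\cap Y_j\ne U_i\cap Y_{j-1}\}$. The Plücker coordinate of $U_i$ indexed by $J_i$ is nonzero in the limit basis. By the Cauchy–Binet formula, eventually $\det(A|_{U_i})\ge c\prod_{j\in J_i}\alpha_j$ for a fixed $c>0$. Hence
$$G(A)\ge\sum_j\big(\theta-|\{i:j\in J_i\}|\big)\log(1/\alpha_j)+r\log c .$$
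The partial sums of the coefficients are positive by (4). Summation by parts gives $G(A)\ge c'\log(1/\alpha_1)+r\log c$ with $c'>0$. Thus $\alpha_1$ stays away from zero, and a minimizer $A$ exists.

Use $A$ as the inner product. If $T$ is self-adjoint and positive semidefinite for it, the form $A(\cdot,(I-tT)\,\cdot)$ is admissible for small $t\ge0$. Differentiating $G$ at $t=0$ gives $\theta\operatorname{tr}T-\sum_i\operatorname{tr}(\Pi_iT)\ge0$. This holds for every such $T$, which proves the lemma. ∎

Hyperplanes through a common axis impose dependent conditions, unless the forms vanish to high order along the axis. Every inner product detects these dependencies.

**Lemma 13.** Let $W\ne0$ be a space of forms, and fix an inner product on $W^*$. Let $\Pi_H$ be the orthogonal projection onto the annihilator of $W_H$. If $H_1,\dots,H_m$ are distinct hyperplanes through an axis $q$, then every nonzero $w\in W$ satisfies
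$$m-1-\operatorname{mult}_qw\ \le\ \sum_{i\ne j}\operatorname{tr}(\Pi_{H_i}\Pi_{H_j}).$$

*Proof.* Write $q=\{z_0=z_1=0\}$, and let $s$ be the least multiplicity along $q$ in $W$. Take the part of degree $s$ in $z_0,z_1$ of each form, and give the other variables fixed generic values. This defines a nonzero linear map $T$ from $W$ to binary forms of degree $s$. Composing $T$ with evaluation at the zero of $\ell_{H_i}$ gives a functional $u_i$ that annihilates $W_{H_i}$.

Suppose that exactly $r$ of the $u_i$ vanish. Then $T(W)$ has $r$ distinct common linear factors, so $\dim T(W)\le s+1-r$. The other $m-r$ functionals therefore span a space of dimension at most $s+1-r$. Normalize them and let $M$ be their Gram matrix. It has at least $m-1-s$ zero eigenvalues, so
$$m-1-s\le\|M-I\|_F^2=\sum_{i\ne j}\langle u_i,u_j\rangle^2 .$$
Finally, $\langle u_i,u_j\rangle^2\le\|\Pi_{H_i}\Pi_{H_j}\|_F^2=\operatorname{tr}(\Pi_{H_i}\Pi_{H_j})$, and $\operatorname{mult}_qw\ge s$. ∎

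## 5 Proofs of Main Theorems

### 5.1 Proof of Theorem 7

We show that a minimal counterexample has more than $n$ hyperplanes of rank much smaller than $\sqrt K$. Lemmas 12 and 13 then produce a nonzero form with more zeros on these hyperplanes than its degree permits.

Let $\sigma\in(0,1/3]$ be a small absolute constant, specified in Step 5. Put $c_1=c_0+12$. Take $C$ so large that
$$\varepsilon:=4c_1/C\le\sigma/100$$
and, for all $K\ge2$,
$$CK^{1/10}/2\ge c_0\log K+12,\qquad C\sqrt K/4\ge c_0\sqrt K+12.\tag{5}$$

**Step 1: a minimal counterexample.** Take a counterexample $V$ with $k$ minimal, and then with $n$ minimal. Then $K=k+1\ge2$, and $V$ has no common linear factor. In particular, $\rho_H\ge1$ for every $H$.

The space $V$ does not consist of polynomials in two linear forms. If it did, we could take these to be a factor $\ell_H$ of a rigid product $F$ and a second form $\lambda$. Both $V|_H$ and the span of $(\lambda F/\ell_H)|_H$ would then equal the span of $\lambda^n|_H$, contradicting rigidity. Hence $D\ge2$, and $\nu_q\ge1$ for every axis $q$.

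Any finite set of hyperplanes has an axis contained in none of them, so Proposition 11 shows that there are finitely many rigid hyperplanes. Let $F$ be a uniformly random rigid product. By minimality, a subspace of codimension $c$, with $1\le c\le k$, contains at most $K^{C\sqrt{k-c}}$ of the rigid products. Since $\sqrt k-\sqrt{k-c}\ge c/(2\sqrt K)$, every subspace $V'\subset V$ satisfies
$$\Pr(F\in V')\le\exp(-\kappa\operatorname{codim}V'),\qquad\kappa=\frac{C\log K}{2\sqrt K}.\tag{6}$$

**Step 2: frequent hyperplanes.** Let $p_H$ be the probability that $\ell_H$ divides $F$. By (6), $p_H\le\exp(-\kappa\rho_H)$. Define
$$P=\{H:p_H\ge K^{-c_1}\},\qquad b_H=1-p_H,\qquad B=\sum_{H\in P}b_H .$$
By convexity, $\log(1/p)\le2c_1(1-p)\log K$ for $K^{-c_1}\le p\le1$. Therefore
$$1\le\rho_H\le\varepsilon\sqrt K\,b_H\qquad(H\in P).\tag{7}$$

For an axis $q$, let $m_q$ be the number of members of $P$ that contain $q$. Let $P_q$ be the set of the other members, and put $B_q=\sum_{H\in P_q}b_H$. Set $\tau=K^{-10}$.

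The hyperplanes outside $P$ contribute little:
$$\sum_{H\notin P,\ H\not\supset q}p_H\le\tau\nu_q .\tag{8}$$
To see this, split the sum into the ranges $\rho_H\le K^{3/5}$, $K^{3/5}<\rho_H\le K/2$ and $\rho_H>K/2$. In these ranges $p_H$ is at most $K^{-c_1}$, $K^{-CK^{1/10}/2}$ and $K^{-C\sqrt K/4}$, respectively. Only rigid hyperplanes contribute, so by Proposition 11 and (5) each range contributes at most $K^{-12}\nu_q$.

Let $Y_q=n-\operatorname{mult}_qF$. This is the number of factors of $F$ that do not vanish on $q$, and $0\le Y_q\le\nu_q$. By (8),
$$\mathbb EY_q\le|P_q|-B_q+\tau\nu_q .\tag{9}$$
The event $Y_q<\nu_q$ confines $F$ to a proper subspace. Hence (6) gives $\mathbb EY_q\ge(1-\exp(-\kappa))\nu_q\ge\nu_q/K$. With (9), this yields $\nu_q\le2K|P_q|$. By (7), $|P_q|\le KB_q$. Thus
$$0<\tau\nu_q\le2K^{-8}B_q\le B_q/100 .\tag{10}$$

Apply (9) and (10) to an axis contained in no rigid hyperplane, for which $Y_q=n$ and $B_q=B$. Together with $n\ge\sum_{H\in P}p_H=|P|-B$, this gives
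$$0<0.99B\le|P|-n\le B.\tag{11}$$
No nonzero element of $V$ can therefore vanish on all members of $P$. So $K\le\sum_{H\in P}\rho_H$, and (7) gives
$$B\ge\sqrt K/\varepsilon\ge300,\qquad|P|\le\sum_{H\in P}\rho_H\le\varepsilon\sqrt KB\le\varepsilon^2B^2 .\tag{12}$$

**Step 3: multiplicities along rich axes.** Let $P'\subset P$ have $N$ members. Call an axis *rich for $P'$* if it lies in at least $\sigma B$ of them. We claim that
$$\text{at most }\frac{2N}{\sigma B}\text{ axes are rich for }P',\text{ with at most }1.1N\text{ incidences with }P'\text{ in total.}\tag{13}$$
Two axes lie in at most one common hyperplane, so any $j$ axes have at most $N+\binom j2$ incidences with $P'$. Suppose that there were $j=\lfloor2N/(\sigma B)\rfloor+1$ rich axes. By (12), $j-1\le\sigma B$, so $j\sigma B\le N+j\sigma B/2$. This contradicts the choice of $j$. The number of incidences is therefore at most $N+2N^2/(\sigma B)^2$, which is at most $1.1N$ by (12).

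For an axis $q$, consider the subspace
$$V^q=\{f\in V:\ n-\operatorname{mult}_qf\le|P|-m_q-0.98B_q\}.$$
By Markov's inequality, $Y_q\le\mathbb EY_q+\tau\nu_q$ with probability at least $\tau/(1+\tau)\ge K^{-11}$. By (9) and (10), this event implies $F\in V^q$. Hence (6) gives
$$\operatorname{codim}V^q\le22\sqrt K/C\le\varepsilon\sqrt K .$$

Let $O$ be an axis that minimizes $B_q$. Let $V_0$ be the intersection of $V^O$ and of the spaces $V^q$ for all axes rich for $P$. By (12) and (13),
$$\operatorname{codim}V_0\le\big(1+2\varepsilon\sqrt K/\sigma\big)\varepsilon\sqrt K<K/2 .$$

**Step 4: a form with high multiplicities.** Apply Lemma 12 to $V_0^*$ and the annihilators of $V_0\cap V_H$, $H\in P$, with $\theta=2\varepsilon B/\sqrt K$. Its hypothesis holds by (12). We obtain a nonzero subspace $W\subset V_0$ and an inner product on $W^*$ for which the projections of Lemma 13 satisfy $\sum_{H\in P}\Pi_H\preceq\theta I$. By (7),
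$$\sum_{H\in P_O}\sum_{H'\in P}\operatorname{tr}(\Pi_H\Pi_{H'})\le\theta\sum_{H\in P_O}\rho_H\le2\varepsilon^2BB_O .$$

Fix $0\ne w\in W$. Let $Q$ consist of $O$ and all axes with $m_q\ge2$. Put
$$y_q=m_q-1-\operatorname{mult}_qw,\qquad\eta=|P|-n-1 .$$
By (11) and (12), $0.98B\le\eta\le B$.

Two distinct members of $P$ meet in exactly one axis. If this axis is not $O$, at least one of the two belongs to $P_O$. All the traces are nonnegative, so Lemma 13 gives
$$\sum_{q\in Q\setminus\{O\}}\max(y_q,0)\le4\varepsilon^2BB_O\le4\varepsilon^2B^2 .\tag{14}$$

Since $w\in V_0$, we also have
$$y_q\le\eta-0.98B_q\quad\text{if $q=O$ or $q$ is rich for $P$.}\tag{15}$$
If $q\ne O$, at most one hyperplane contains both $q$ and $O$. Hence $2B_q\ge B_q+B_O\ge B-1$, and (15) gives
$$y_q\le0.52B\quad\text{if $q\ne O$ is rich for $P$.}\tag{16}$$

**Step 5: counting zeros.** Let $P'$ be the set of members of $P$ on which $w$ does not vanish identically. Put $N=|P'|$, and let $m_q'$ be the number of members of $P'$ through $q$. Write
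$$w=w'\prod_{H\in P\setminus P'}\ell_H .$$
Then $\deg w'=n-|P|+N$, so $N\ge0.99B$ by (11). Moreover,
$$y_q=m_q'-1-\operatorname{mult}_qw'\le m_q' .$$

Fix $H\in P'$ and sum over the axes $q\in Q$ contained in $H$. The numbers $m_q'-1$ add up to $N-1$. The multiplicities of $w'$ add up to at most $\deg w'$, because $w'|_H\ne0$. Thus
$$\sum_{q\in Q,\ q\subset H}y_q\ge\eta\qquad(H\in P').\tag{17}$$

If $H\supset O$, then by (15) the terms of (17) with $q\ne O$ add up to at least $0.98B_O$. An axis other than $O$ lies in at most one hyperplane through $O$. Hence (14) gives $0.98B_O\,m_O'\le4\varepsilon^2BB_O$. Since $B_O>0$ by (10), we conclude that $m_O'\le5\varepsilon^2B$.

Summing (17) over all $H\in P'$ gives
$$0.98BN\le\sum_{q\in Q}m_q'y_q .\tag{18}$$
The axis $O$ contributes at most $(m_O')^2\le5\varepsilon^2BN$ to the right side. Put $M=N/(\sigma B)$, so that $M\ge2$. Assign each other axis to the first of the following classes that contains it.

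- The axes with $m_q'\le M$ contribute at most $4\varepsilon^2B^2M=(4\varepsilon^2/\sigma)BN$, by (14).
- The axes with $M<m_q'<\sigma B$ contribute at most $\sum(m_q')^2$. Summing (F5) over dyadic ranges bounds this by $O(N^2/M+N\sigma B)=O(\sigma BN)$. We choose $\sigma$ so that it is at most $0.1BN$. This choice depends only on the constant in (F5).
- The axes with $m_q'\ge\sigma B$ are rich for $P'$, and hence for $P$. By (13) and (16), they contribute at most $1.1N\cdot0.52B<0.6BN$.

The total is less than $0.8BN$, contradicting (18). ∎

### 5.2 Proof of Theorem 8

*Part 1.* There are finitely many models, since their subspaces are spanned by data points. Choose a generic linear map $\pi:\mathbb R^D\to\mathbb R^{d+1}$. It is injective on the affine hull of $A\cup\{x\}$ for every subspace $A$ of a model and every $x\in X$. Hence $\pi(A)$ is a hyperplane, and $\pi(x)\in\pi(A)$ only if $x\in A$. It follows that $\pi$ takes distinct models of $X$ to distinct models of $\pi(X)$.

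Let $\Psi$ be a model in which $X$ has deficiency at most $k$. Composition with $\pi$ gives a linear map
$$I_{\pi(X),\le n}\longrightarrow I_{X,\le n}/I_{\Psi,\le n}.$$
Its kernel is $I_{\pi(\Psi),\le n}$, which is spanned by the product of the equations of $n$ hyperplanes. So the space $V$ obtained by homogenizing $I_{\pi(X),\le n}$ to degree $n$ has dimension at most $k+1$.

Every model of $\pi(X)$ gives a product $F\in V$, and this product is rigid. Indeed, let $H$ be one of its hyperplanes, and suppose that $v+\lambda F/\ell_H$ vanishes on $H$, with $v\in V$. At a private point of $H$, the form $v$ vanishes and $F/\ell_H$ does not, so $\lambda$ vanishes. The private points span $H$, so $\lambda|_H=0$. Theorem 7 now gives the bound.

*Part 2.* Put $r=\lfloor\sqrt{2k}\rfloor$, and let $X$ consist of $2r$ points in the plane, no three collinear. Each of the $(2r-1)!!$ perfect matchings of $X$ gives a different $(r,1)$-model. Any $2r-1$ of the points can be covered by $r$ lines that avoid the remaining point. So $X$ imposes independent conditions in degree $r$, and its deficiency is
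$$\binom{r+2}2-2r-1=\binom r2\le k .$$

It remains to increase the number of lines. To pass from $m$ lines to $m+1$, choose a line $\ell=0$ that avoids the current set $X$. Add $m+2$ of its points that lie on no line of the models already constructed. The new set $X'$ satisfies $I_{X',\le m+1}=\ell\,I_{X,\le m}$, so the deficiency is unchanged. Each of the models extends by the new line. Repeating this step reaches any $n\ge r$. ∎

## 6 Conclusions

When data are $k$ points short of general position, the largest possible number of models is $k^{\Theta(\sqrt k)}$ as $k\to\infty$. The upper bound holds for any number of subspaces of any common dimension, and its order is attained by pairing up points in the plane. The proof is a counting argument, and we have not optimized its constant. It remains open to find the best constant in the exponent, to treat subspaces of unequal dimensions, and to list the models efficiently.
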